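# Cutting Planes and Partial Sampling for Bounded Multistage Stochastic Linear Programs with Arbitrarily Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CUPPS algorithm of Chen and Powell converges with probability one when only the right-hand sides are random, the stages are independent, the supports are finite and the stage problems are always feasible. We extend the algorithm and remove all four restrictions. We assume a feasible first stage, possibly random bounds on the decisions, a moment condition slightly stronger than integrability, and a simulator driven by independent innovations. Each iteration solves one linear program per stage. Each cut is valid for every history, and its intercept can be estimated by non-nested simulation. With probability one, the lower bounds converge to the optimal value and, if this value is finite, every accumulation point of the first-stage solutions is optimal.

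We also obtain a rate under relatively complete recourse and uniform bounds on the data and basis inverses. If the stages are linked in dimension $d$, the process has covering exponent $p$, and $p+d/2>1$, then the average expected gap over $K$ iterations with exactly evaluated cuts is $O(K^{-1/(p+d/2)})$. This exponent cannot be improved for the algorithm.

**Keywords:** Multistage stochastic programming; Cut sharing; Interstage dependence; Sampling; Convergence with probability one

## 1 Introduction

The inflows, prices and demands that enter planning models are usually continuous and correlated over time. Sampling-based decomposition methods, such as stochastic dual dynamic programming (SDDP) [20], avoid enumerating scenarios by keeping a single collection of cuts for each stage. Their standard justification is that the future does not depend on the history, which excludes such data.

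Chen and Powell [1] introduced the cutting-plane and partial-sampling (CUPPS) algorithm. It solves one linear program per stage and builds its cuts from stored dual solutions. Their Theorems 5.4 and 5.5 state that its lower bounds converge to the optimal value, and that accumulation points of its first-stage solutions are optimal, with probability one. They assume:

(A1) The stages are independent.

(A2) Each stage has finitely many outcomes.

(A3) Only right-hand sides are random.

(A4) Every stage problem has a nonempty, bounded feasible set.

Linowsky and Philpott [17] extended the analysis to a class of methods. Philpott and Guan [21] removed an implicit sampling assumption from these proofs and established finite convergence. Girardeau, Leclère and Philpott [7] treated convex costs on finite scenario trees. Guigues [9] added risk aversion and, for linear problems, infeasible subproblems, again with finite supports. Forcier and Leclère [4] allowed general supports, but kept independence and assumed Lipschitz recourse functions.

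Complexity bounds are due to Lan [15] and Zhang and Sun [24]. For independent stages and randomly sampled paths, Leclère [16] recently bounded the expected number of iterations with gap above $\varepsilon$ by $O(T(T/\varepsilon)^{d+1})$. Here $T$ is the horizon and $d$ is the state dimension.

Dependence has been handled in two ways (see the review [6]). The first keeps the cuts valid but restricts the process. Infanger and Morton [12] share cuts under linear autoregressive and related additive models, and [8, 5] treat other structured right-hand sides. The second allows general Markov data but approximates the problem, by a finite Markov chain [18] or by regression of the cut coefficients [22]. The resulting cuts need not be valid for the original problem. We know of no convergence theorem for shared, valid cuts under a general process.

In this paper we prove such a theorem under the following assumptions.

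(B1) The data of stage $t$ are measurable functions of a state $s_t$. The state $s_1$ is given, and
$$s_t=\Phi_t(s_{t-1},\omega_t),\qquad t=2,\dots,T,\tag{1}$$
with measurable maps $\Phi_t$ and independent innovations $\omega_t$. We can sample the innovations and evaluate the maps.

(B2) The first-stage constraints are feasible. The decisions satisfy $0\le x_t\le u_t(s_t)$, and the size $\Gamma_t$ of the data, defined in (2), satisfies $E[\Gamma_t\log(2+\Gamma_t)]<\infty$.

The form (1) does not restrict the law of the data. Every process has this form, with $s_t$ its history and $\omega_t$ uniform on $[0,1]$ [13, Lemma 3.22]. We assume no continuity in $s_t$, and the problem may be infeasible.

Our algorithm, called G-CUPPS, has these features:

a) An iteration solves one linear program per stage, and every cut is valid at every history.

b) The intercepts of the cuts can be estimated by simulating single paths. The number of simulated transitions per iteration is polynomial in $T$ and the iteration number. Estimation errors never affect the validity of a stored cut.

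c) Both conclusions of Chen and Powell hold under (B1) and (B2) alone, the second whenever the optimal value is finite (Theorems 5.4 and 5.5). Under a recourse and regularity condition (R), the expected costs of the generated policies also converge to the optimal value.

d) Under (R), bounded data and a covering condition, the iteration bound with exact evaluation is $O(HT(VT/\varepsilon)^{p+d/2})$, provided $p+d/2>1$. Here $V$ is a cost scale, and $H,p$ measure the size of the state space. The exponent is sharp (Theorems 6.3 and 6.4).

Several ingredients come from earlier work. The maximization over stored duals is from [11, 1], and the recursion for intercepts generalizes that of [12]. Lower bounds from dual policies are familiar [14], as are penalized subproblems [24, 10]. Bounding the gap by residuals along the sampled path, and charging these to a finite net, follows [3, 16]. The exponent $d/2$ is the classical one for approximating convex bodies [2], and Lemma 6.1 uses Minty's parametrization [19]. What we add is the treatment of a cut as a dual policy in the innovations, a proof that such cuts suffice for every process, and a randomized penalty that dispenses with recourse assumptions.

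Section 2 explains the idea and Section 3 states the algorithm. Section 4 contains preliminary results. Sections 5 and 6 prove convergence and the rate, and Section 7 concludes.

## 2 Core Idea and Comparison

We use the following notation.

- $S_t$ and $\Omega_t$ are the standard Borel spaces of states and innovations, and $P_t$ is the law of $\omega_t$.
- $(M_tf)(s)=\int f(\Phi_t(s,\omega))\,P_t(d\omega)$ for a function $f$ on $S_t$ and $s\in S_{t-1}$.
- $A_t,B_t,b_t,c_t,u_t$ are the data of stage $t$, with $u_t\ge0$ and $B_T=0$. We often omit their argument $s\in S_t$.
- $y_t=B_tx_t$ is the vector passed to the next stage.
- $\|\cdot\|$ is the Euclidean norm, and $A_{ti},B_{ti}$ are the $i$-th columns of $A_t,B_t$.

A linking matrix revealed only in stage $t+1$ can be placed in $A_{t+1}$, acting on a copy of $x_t$. The size of the data is
$$\Gamma_t(s)=\|b_t\|+\sum_i u_{ti}\big(|c_{ti}|+\|A_{ti}\|+\|B_{ti}\|\big).\tag{2}$$
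Put $G_T=\Gamma_T$ and $G_t=\Gamma_t+M_{t+1}G_{t+1}$. By (B2), states with $G_t=\infty$ are reached with probability zero. We delete them and redirect the null sets of transitions that lead to them, so that each $G_t$ is finite everywhere.

The problem is defined by the recursion

**[LP$_t$]**
$$Q_t(y,s)=\min\{c_t^\top x+\bar Q_{t+1}(B_tx,s):\ A_tx=b_t-y,\ 0\le x\le u_t\},\tag{3}$$
where $\bar Q_{t+1}(y,\cdot)=M_{t+1}Q_{t+1}(y,\cdot)$, $\bar Q_{T+1}=0$ and $\min\emptyset=+\infty$. The optimal value is $Q_1=Q_1(0,s_1)$.

To see the idea, consider the last stage when only $b_T$ is random and the bounds are inactive. At its current trial point, CUPPS selects a stored dual solution $\pi_\omega$ for each outcome $\omega$. We attach this selection to the *innovation* and keep it fixed when the history changes. Weak duality gives, for every state $s$,
$$\bar Q_T(y,s)\ \ge\ \int\pi_\omega^\top b_T(\Phi_T(s,\omega))\,P_T(d\omega)-\Big(\int\pi_\omega\,P_T(d\omega)\Big)^{\!\top}y.\tag{4}$$
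The slope does not depend on $s$, and the intercept is an ordinary expectation. The models of [12] make this expectation explicit. We only need to simulate it.

When costs or matrices are random, a stored dual solution may be infeasible at another history. The bounds on $x$ turn this infeasibility into a finite charge on the intercept.

A cut made at one history is nearly as good at a second if the two produce nearly the same future data from the same innovations. For every process, the histories form a separable space under this notion of distance. This fact takes the place of (A1) and (A2) in the proof. The algorithm never computes the distance.

## 3 The G-CUPPS Algorithm

**Pieces and cuts.** Define
$$\lambda_t(\pi,\sigma;s)=\pi^\top b_t+\sum_i u_{ti}\min\{0,\ c_{ti}-A_{ti}^\top\pi-B_{ti}^\top\sigma\}.\tag{5}$$
We store two kinds of functions, defined by backward recursion. The only cut of stage $T+1$ is zero.

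A *piece* of stage $t$ is given by a vector $\pi$ and a probability vector $\rho$ on finitely many cuts $\ell_j(y,s)=\alpha_j(s)-\sigma_j^\top y$ of stage $t+1$. With $\bar\sigma=\sum_j\rho_j\sigma_j$, it is the function
$$w(y,s)=a(s)-\pi^\top y,\qquad a(s)=\lambda_t(\pi,\bar\sigma;s)+\sum_j\rho_j\alpha_j(s),\qquad s\in S_t.\tag{6}$$

A *cut* of stage $t$ is given by a measurable assignment $\omega\mapsto w_\omega$ of finitely many pieces of stage $t$. It is the function $\ell(y,s)=\alpha(s)-\sigma^\top y$, $s\in S_{t-1}$, where
$$\alpha(s)=\int a_\omega(\Phi_t(s,\omega))\,P_t(d\omega),\qquad\sigma=\int\pi_\omega\,P_t(d\omega).\tag{7}$$

The initial cut $\ell_t^0$ assigns to every $\omega$ the piece with $\pi=0$ and all weight on $\ell^0_{t+1}$.

**Levels.** At *level* $L\in\{1,2,\dots,\infty\}$, the equations of stages $t\ge2$ are replaced by the stage cost
$$C_t=c_t^\top x+L\|A_tx+y-b_t\|_1 .$$
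Level $\infty$ means that the equations are imposed. Let $Q_t^L$ and $\bar Q_t^L$ be the resulting recourse functions. We use level $\infty$ only under the following condition.

(R) With probability one, any feasible decisions for stages $1,\dots,t-1$ can be continued feasibly in stage $t$, for each $t$. For $t\ge2$, $A_t$ has full row rank, and $c_t$, $B_t$ and the inverses of the bases of $A_t$ are bounded uniformly in $s$.

Each level keeps its own pieces and cuts, starting from the initial cuts.

**Passes.** The $k$-th *pass* at level $L$ starts from a given $y_1^k$, with $s_1^k=s_1$. It does the following for $t=2,\dots,T$.

First, draw $\omega_t^k$ and put $s_t^k=\Phi_t(s_{t-1}^k,\omega_t^k)$. Obtain values $\tilde\alpha_j$ for the intercepts at $s_t^k$ of the cuts $\ell_{t+1}^0,\dots,\ell_{t+1}^{k-1}$.

Second, with $y=y_{t-1}^k$ and $s=s_t^k$, solve the linear program

**[AP$_t$]**
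$$\min\{C_t+z:\ z+\sigma_j^\top B_tx\ge\tilde\alpha_j\ \ (0\le j<k),\ \ 0\le x\le u_t\}.\tag{8}$$
Denote its solution by $x_t^k$ and its stage cost by $C_t^k$, and put $y_t^k=B_tx_t^k$. The dual of (8) is
$$\max\Big\{\lambda_t(\pi,\bar\sigma;s)+\sum_j\rho_j\tilde\alpha_j-\pi^\top y:\ \|\pi\|_\infty\le L,\ \rho\ge0,\ \sum_j\rho_j=1\Big\}.\tag{9}$$
An optimal $(\pi,\rho)$ defines the piece $w_t^k$ through (6). When $L=\infty$, we take it from an optimal extreme point of the usual dual polyhedron
$$A_t^\top\pi+B_t^\top\bar\sigma-\mu\le c_t,\qquad\mu\ge0,\qquad\rho\ge0,\qquad\textstyle\sum_j\rho_j=1.\tag{10}$$

Third, form the cut $\ell_t^k$ by assigning to each $\omega$ a piece that attains
$$\max_{1\le i\le k}\ w_t^i\big(y_{t-1}^k,\Phi_t(s_{t-1}^k,\omega)\big).\tag{11}$$

Ties are broken by any measurable rule that does not use future samples.

**Evaluation.** With *exact evaluation*, the $\tilde\alpha_j$ are the true intercepts and (11) is solved exactly.

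For *simulated evaluation*, define a *run* recursively. A run of a piece from $s$ collects $\lambda_t(\pi,\bar\sigma;s)$, draws a cut from $\rho$, and runs that cut from $s$. A run of a cut from $s$ draws $\omega$ and runs $w_\omega$ from $\Phi_t(s,\omega)$. A run stops at stage $T+1$. It follows a single path, and by (6) and (7) its expected total is the intercept. In pass $k$, each estimate is the average of $k$ fresh run totals, each clipped to $[-k^{1/4},k^{1/4}]$.

To approximate (11), fix finite partitions $\mathcal P_t^k$ of $\Omega_t$ that refine as $k$ grows and together generate its Borel sets. We require known cell probabilities and the ability to sample within cells. For uniform innovations, take dyadic partitions with at most $k$ cells. For finite $\Omega_t$, take singletons.

For each cell and each $i\le k$, estimate the mean of the $i$-th term of (11) over the cell, by drawing $\omega$ in the cell and running $w_t^i$. Assign the best piece to the whole cell. The slope in (7) is then an exactly known finite sum. A pass uses $O(T^2k^2\max_t|\mathcal P_t^k|)$ simulated transitions.

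**The G-CUPPS Algorithm**

**Step 0:** Form the initial cuts and set $n=1$.

**Step 1:** Evaluate at $s_1$ the $n$ cuts of stage 2 obtained so far, from all levels. With simulated evaluation, use $n$ runs per cut, clipped at $\pm n^{1/4}$. Minimize $c_1^\top x$ plus the maximum of the evaluated cuts at $B_1x$, subject to $A_1x=b_1$ and $0\le x\le u_1$. Call the solution $x_1^n$.

**Step 2:** In the *general version*, draw $L_n$ independently of the past, with $P(L_n=L)=2^{-L}$ for $L=1,2,\dots$. In the *regular version*, which requires (R), set $L_n=\infty$.

**Step 3:** Perform the next pass at level $L_n$, starting from $B_1x_1^n$.

**Step 4:** Increase $n$ by one and return to Step 1.

Let $F^n(y)$ be the maximum at $(y,s_1)$ of the cuts in Step 1, with their true intercepts. Let $\hat Q_1^n$ be the minimum of $c_1^\top x+F^n(B_1x)$ over the first-stage feasible set. The computed value differs from $\hat Q_1^n$ by at most $\eta_1^n$, the largest intercept error in Step 1. Moreover,
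$$c_1^\top x_1^n+F^n(B_1x_1^n)\le\hat Q_1^n+2\eta_1^n.\tag{12}$$

Suppose that (A1)–(A4) hold and the $A_t$ have full row rank. Take $s_t=\omega_t$ and constant bounds that are never reached. Then (R) holds, $\mu=0$ in (10), and the cut intercepts are constants. The regular version with exact evaluation is then CUPPS itself, with a finite initial cut in place of $-\infty$.

## 4 Preliminary Results

Assumptions (B1) and (B2) are in force from now on.

**Lemma 4.1** For finite $L$ and $t\ge2$, the functions $Q_t^L$ and $\bar Q_t^L$ are finite, measurable in $s$, and Lipschitz in $y$. As $L\to\infty$, they increase pointwise to $Q_t$ and $\bar Q_t$.

**Proof:** We use backward induction. We have $Q_t^L\ge-G_t$, and choosing zero decisions bounds $Q_t^L$ above by a constant times $\|y\|+G_t$. The penalty makes $Q_t^L$ $L$-Lipschitz in $\|\cdot\|_1$. The minimum may be taken over rational multiples of the coordinates of $u_t$, which gives measurability.

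The objectives defining $Q_t^L(y,s)$ are continuous on the compact box $0\le x\le u_t$. They increase to the objective of (3), taken as $+\infty$ at infeasible points. Hence their minima increase to $Q_t(y,s)$. Monotone convergence gives the claim for $\bar Q_t^L$. ∎

**Lemma 4.2** Fix a level $L$.

(a) Its pieces satisfy $w\le Q_t^L$ and its cuts satisfy $\ell\le\bar Q_t^L$, at all $(y,s)$. In particular, $\hat Q_1^n\le\hat Q_1^{n+1}\le Q_1$.

(b) If $L=\infty$, each generated multiplier has the following form, for some basis $I$ and with the data at $s_t^k$:
$$\pi=(A_{tI}^\top)^{-1}(c_t-B_t^\top\bar\sigma)_I.\tag{13}$$

(c) There is a deterministic $\Lambda\ge1$ that bounds the norms of all $\pi$ and $\sigma$ of this level. For finite $L$ we may take $\Lambda$ proportional to $L$.

**Proof:** (a) By (5) and (6),
$$w(y,s)=\min_{0\le x\le u_t}\Big\{c_t^\top x+\pi^\top(b_t-y-A_tx)+\sum_j\rho_j\ell_j(B_tx,s)\Big\}.\tag{14}$$
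Since $\|\pi\|_\infty\le L$, the second term is at most the penalty. So validity of the cuts of stage $t+1$ gives $w\le Q_t^L$. Integration in (7) gives $\ell\le\bar Q_t^L$ for any assignment. Backward induction and Lemma 4.1 complete the proof.

(b) The polyhedron (10) contains no line, because $A_t$ has full row rank. At an extreme point, $\mu$ is the positive part of $A_t^\top\pi+B_t^\top\bar\sigma-c_t$. The columns of $A_t$ at which this vector vanishes span the whole space. Otherwise we could move $\pi$ both ways along a direction orthogonal to them, adjusting the positive entries of $\mu$. These columns therefore contain a basis.

(c) Each $\sigma$ is an average of multipliers. For finite $L$ the claim follows from $\|\pi\|_\infty\le L$. For $L=\infty$, apply (13) and (R) backward from $T$. ∎

For a fixed level we now define pseudometrics on $S_t$. Put $\bar\Delta_T=0$ and
$$\begin{aligned}\Delta_t(s,s')&=\max_{\|\pi\|,\|\sigma\|\le\Lambda}|\lambda_t(\pi,\sigma;s)-\lambda_t(\pi,\sigma;s')|+\bar\Delta_t(s,s'),\\ \bar\Delta_{t-1}(s,s')&=\int\Delta_t(\Phi_t(s,\omega),\Phi_t(s',\omega))\,P_t(d\omega).\end{aligned}\tag{15}$$
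Thus $\bar\Delta_t$ compares only future data, while $\Delta_t$ also compares current data.

**Lemma 4.3** (a) The intercept $a$ of a piece of stage $t$ is 1-Lipschitz for $\Delta_t$, and $|a|\le\Lambda G_t$. The intercept $\alpha$ of a cut of stage $t+1$ is 1-Lipschitz for $\bar\Delta_t$, and $|\alpha|\le\Lambda(G_t-\Gamma_t)$.

(b) There are a separable Banach space $\mathcal Z_t$ and a measurable map $\zeta_t:S_t\to\mathcal Z_t$ with $\|\zeta_t(s)-\zeta_t(s')\|=\Delta_t(s,s')$ and $\|\zeta_t\|\le\Lambda G_t$.

**Proof:** We have $|\lambda_t|\le\Lambda\Gamma_t$ when $\|\pi\|,\|\sigma\|\le\Lambda$. Part (a) follows by backward induction from (6) and (7), because the assignment in (7) does not depend on $s$.

For (b), let $\mathcal C_t$ be the space of continuous functions on $\{\|\pi\|,\|\sigma\|\le\Lambda\}$, with the maximum norm. Define
$$\mathcal Z_t=\mathcal C_t\times L^1(P_{t+1};\mathcal Z_{t+1}),\qquad\zeta_t(s)=\big(\lambda_t(\cdot,\cdot;s),\ \zeta_{t+1}(\Phi_{t+1}(s,\cdot))\big),$$
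with the sum norm, omitting the second factor for $t=T$. The space $\mathcal Z_t$ is separable by induction, since the $\sigma$-field of $\Omega_{t+1}$ is countably generated. By Fubini's theorem, the distance from $\zeta_t(s)$ to any fixed element is measurable in $s$. Together with separability, this makes $\zeta_t$ measurable. The two norm relations follow from the definitions. ∎

Every level in use receives infinitely many passes with probability one. For a fixed level, let $E_k$ denote conditional expectation given everything before its $k$-th pass, including $y_1^k$. The path $(s_t^k)_t$ is independent of this information and has the law (1). Write
$$W_t^k=\max_{1\le i\le k}w_t^i,\qquad F_t^k=\max_{0\le j\le k}\ell_t^j,\qquad\xi_t^k=(y_{t-1}^k,s_t^k),\qquad\bar\xi_t^k=(y_{t-1}^k,s_{t-1}^k).$$
The evaluation errors in pass $k$ are
$$\eta_t^k=\max_{j<k}|\tilde\alpha_j-\alpha_j(s_t^k)|,\qquad\bar\eta_t^k=\big(M_tW_t^k(y_{t-1}^k,\cdot)\big)(s_{t-1}^k)-\ell_t^k(\bar\xi_t^k)\ \ge0.$$
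They vanish with exact evaluation.

**Lemma 4.4** Suppose evaluation is simulated. Put $Y=\sum_t\Gamma_t(s_t)$ and
$$\beta_k=E\big[\Lambda Y\,\mathbf 1\{\Lambda Y>k^{1/4}\}\big]+k^{-1/4}\sqrt{2\log(2k)},$$
so that $\beta_k\to0$.

(a) For a fixed level and $t\ge2$, we have $E_k\eta_t^k\le\beta_k$ and $E_k\bar\eta_t^k\le2\beta_k+\theta_k$. Here $\theta_k\to0$ is deterministic, and $\theta_k=0$ for partitions into singletons.

(b) In both versions, $\eta_1^n\to0$ with probability one. In the regular version, also $E\eta_1^n\le\beta_n$.

**Proof:** (a) The absolute total of a run is at most $\Lambda$ times the sum of the $\Gamma$'s along its path. The law of this path does not depend on which cut or piece is being run. So the clipping biases of all $k$ estimates have a common bound, whose mean over the starting state is at most the first term of $\beta_k$.

By Hoeffding's lemma, each centered estimate is sub-Gaussian with variance parameter $k^{-1/2}$. The expected maximum of $k$ absolute deviations is therefore at most the second term. This proves $E_k\eta_t^k\le\beta_k$.

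On each cell, the selected piece loses at most twice the largest estimation error against the best single piece for that cell. Averaging over the cells, the same argument bounds the expected loss by $2\beta_k$.

It remains to compare the best single piece on a cell with the pointwise maximum. Put $f_s=\zeta_t(\Phi_t(s,\cdot))$. Draw $\omega$ from $P_t$, and draw $\omega'$ independently within the cell of $\omega$. By Lemma 4.3, the loss is at most
$$E\|f_s(\omega)-f_s(\omega')\|\le2E\big\|f_s-E[f_s\mid\mathcal P_t^k]\big\|.$$
Functions that are constant on the cells of some $\mathcal P_t^k$ are dense in $L^1(P_t;\mathcal Z_t)$. Hence the right side tends to zero for each $s$. It is also at most $4\Lambda G_{t-1}(s)$. By dominated convergence, its mean over $s=s_{t-1}$ tends to zero. Let $\theta_k$ be the largest of these means over $t$.

(b) By Hoeffding's inequality, the probability that some estimate in Step 1 deviates from its mean by more than $\varepsilon$ is at most $2n\exp(-\varepsilon^2\sqrt n/2)$. This is summable. In the regular version, the biases tend to zero and the bound $\beta_n$ holds as in (a).

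In the general version, the Borel–Cantelli lemma gives $\max_{j\le n}L_j=O(\log n)$ with probability one. So for large $n$ and some constant $C$, all biases are at most
$$C\log n\ E[Y\mathbf 1\{Y>n^{1/5}\}]\le5C\,E[Y\log Y\ \mathbf 1\{Y>n^{1/5}\}].$$
This tends to zero by (B2). ∎

The last step is the only place where the logarithm in (B2) is used.

## 5 Limiting Behavior of the Algorithm

Lemma 5.1 bounds the gap of a pass by the improvements made during that pass. Lemma 5.2 shows that these improvements vanish, and Lemma 5.3 combines the levels. All results hold for both kinds of evaluation.

Fix a level. For $k\ge2$, define the residuals and the gap by
$$r_t^k=w_t^k(\xi_t^k)-W_t^{k-1}(\xi_t^k),\qquad\bar r_t^k=\ell_t^k(\bar\xi_t^k)-F_t^{k-1}(\bar\xi_t^k),$$
$$g^k=E_k\sum_{t=2}^TC_t^k-F_2^{k-1}(y_1^k,s_1).$$

**Lemma 5.1** For $k\ge2$ and $2\le t\le T$,
$$C_t^k+F_{t+1}^{k-1}(\bar\xi_{t+1}^k)\le w_t^k(\xi_t^k)+2\eta_t^k,\tag{16}$$
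$$E_kW_t^{k-1}(\xi_t^k)\le E_k\big[\ell_t^k(\bar\xi_t^k)+\bar\eta_t^k\big].\tag{17}$$
Moreover,
$$0\le\bar Q_2^L(y_1^k,s_1)-F_2^{k-1}(y_1^k,s_1)\le g^k\le\sum_{t=2}^TE_k\big[r_t^k+\bar r_t^k+2\eta_t^k+\bar\eta_t^k\big].\tag{18}$$

**Proof:** The common value of (8) and (9) is at least $C_t^k+F_{t+1}^{k-1}(\bar\xi_{t+1}^k)-\eta_t^k$. It is also at most $w_t^k(\xi_t^k)+\eta_t^k$. This gives (16).

The innovation $\omega_t^k$ is independent of $W_t^{k-1}$, $y_{t-1}^k$ and $s_{t-1}^k$. So the left side of (17) equals $E_k(M_tW_t^{k-1}(y_{t-1}^k,\cdot))(s_{t-1}^k)$. Now use $W_t^{k-1}\le W_t^k$ and the definition of $\bar\eta_t^k$.

Together, (16) and (17) give
$$E_k\big[C_t^k+F_{t+1}^{k-1}(\bar\xi_{t+1}^k)-F_t^{k-1}(\bar\xi_t^k)\big]\le E_k\big[r_t^k+\bar r_t^k+2\eta_t^k+\bar\eta_t^k\big].$$
Summing over $t$ proves the last inequality in (18).

Finally, $Q_t^L(\xi_t^k)\le C_t^k+\bar Q_{t+1}^L(\bar\xi_{t+1}^k)$ and $E_kQ_t^L(\xi_t^k)=E_k\bar Q_t^L(\bar\xi_t^k)$. Backward induction gives
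$$E_k\bar Q_t^L(\bar\xi_t^k)\le E_k\sum_{t'\ge t}C_{t'}^k<\infty.\tag{19}$$
With $t=2$ this is the middle inequality in (18). The first is Lemma 4.2(a). ∎

**Lemma 5.2** For a fixed level, $g^k\to0$ with probability one.

**Proof:** By (18) and Lemma 4.4, it suffices to show that $E_k(r_t^k)^+$ and $E_k(\bar r_t^k)^+$ tend to zero with probability one.

Both residuals have the form $r^k=f^k(\xi^k)-\max_{j<k}f^j(\xi^k)$, where $\xi^k=(y^k,s^k)$. By Lemma 4.3(a), all the $f^j$ are 1-Lipschitz for $\Lambda\|y-y'\|+\Delta(s,s')$. Here $\Delta=\Delta_t$ for pieces and $\Delta=\Delta_{t-1}$ for cuts. Since $\|y^k\|\le\Gamma_{t-1}(s_{t-1}^k)$, both $\Lambda\|y^k\|$ and every $|f^j(\xi^k)|$ are at most
$$Z^k=\Lambda\big(G_{t-1}(s_{t-1}^k)+G_t(s_t^k)\big).$$
The pair $(s^k,Z^k)$ is independent of the past, its law does not depend on $k$, and $EZ^k<\infty$.

Fix $\delta>0$. By Lemma 4.3(b), countably many $\Delta$-balls of radius $\delta$ cover the state space. Choose finitely many of them and a number $R$ so that the event
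$$\mathcal N^k=\{s^k\text{ lies in none of the chosen balls, or }Z^k>R\}$$
satisfies $E_k[Z^k\mathbf 1_{\mathcal N^k}]\le\delta$. This choice does not depend on $k$. Outside $\mathcal N^k$, the point $\xi^k$ is within $2\delta$ of a fixed finite set $\Xi$.

Put $U_k=\sum_{\xi\in\Xi}\max_{j\le k}f^j(\xi)$. This sequence is nondecreasing, and it is bounded by a deterministic constant by Lemma 4.3(a). Comparing $\xi^k$ with a nearest point of $\Xi$ gives
$$(r^k)^+\le U_k-U_{k-1}+4\delta+2Z^k\mathbf 1_{\mathcal N^k}.$$
The series $\sum_kE_k[U_k-U_{k-1}]$ has finite expectation, so its terms tend to zero with probability one. Hence $\limsup_kE_k(r^k)^+\le6\delta$. Let $\delta$ tend to zero along a sequence. ∎

**Lemma 5.3** In both versions, with probability one, for every finite $L$,
$$\limsup_{n\to\infty}\big[\bar Q_2^L(B_1x_1^n,s_1)-F^n(B_1x_1^n)\big]\le0.\tag{20}$$

**Proof:** In the regular version, this follows from (18), Lemma 5.2 and $\bar Q_2^L\le\bar Q_2$.

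In the general version, fix $L$ and $\varepsilon>0$. Let $\mathcal A_n$ be the event that the bracket in (20) exceeds $\varepsilon$. The function $F^n$ includes the cuts of level $L$. So by (18) and Lemma 5.2, only finitely many of the events $\mathcal A_n\cap\{L_n=L\}$ occur.

The event $\mathcal A_n$ is determined before $L_n$ is drawn. Given the information at that time, $\mathcal A_n\cap\{L_n=L\}$ has probability $2^{-L}\mathbf 1_{\mathcal A_n}$. By Lévy's extension of the Borel–Cantelli lemmas [23, Theorem 12.15], adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges, up to a null set. Hence $\sum_n\mathbf 1_{\mathcal A_n}<\infty$ with probability one. Take all $L$ and a sequence $\varepsilon\downarrow0$. ∎

**Theorem 5.4** Assume (B1) and (B2), and also (R) if the regular version is used. With probability one, $\hat Q_1^n$ increases to $Q_1\in(-\infty,+\infty]$, and the values computed in Step 1 converge to $Q_1$.

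**Proof:** By Lemma 4.2(a), $\hat Q_1^n$ increases to some $Q^*\le Q_1$. Work on the event of probability one on which (20) holds and $\eta_1^n\to0$.

The first-stage feasible set is compact. Let $x^0$ be any accumulation point of $\{x_1^n\}$. By (12), (20) and the continuity in Lemma 4.1,
$$c_1^\top x^0+\bar Q_2^L(B_1x^0,s_1)\le Q^*\qquad\text{for every finite }L.$$
Letting $L\to\infty$ in Lemma 4.1 gives
$$Q_1\le c_1^\top x^0+\bar Q_2(B_1x^0,s_1)\le Q^*\le Q_1.\tag{21}$$
Thus $Q^*=Q_1$. The computed values are within $\eta_1^n$ of $\hat Q_1^n$. ∎

In the regular version, iteration $n$ defines a feasible nonanticipative policy: choose $x_1^n$, and then solve (8) in each stage. With simulated evaluation this policy is randomized. Its expected cost is $J^n=c_1^\top x_1^n+E_n\sum_{t\ge2}C_t^n$.

**Theorem 5.5** Under the assumptions of Theorem 5.4, the following hold with probability one.

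(a) If $Q_1<\infty$, every accumulation point of $\{x_1^n\}$ is an optimal first-stage solution.

(b) In the regular version, $J^n\to Q_1$.

**Proof:** Part (a) is (21). For (b), relations (19) and (12) give
$$\hat Q_1^n\le Q_1\le J^n\le\hat Q_1^n+2\eta_1^n+g^n.\tag{22}$$
Apply Lemmas 4.4(b) and 5.2. ∎

## 6 Rate of Convergence

We now consider the regular version, in which passes and iterations coincide. We add two conditions.

(C1) Condition (R) holds, and $\Gamma_t\le D$ for all $t$ and $s$. For each $t$, the ranges of the matrices $B_t(s)$ lie in a common subspace of dimension at most $d$. We put $V=2\Lambda D$.

(C2) There are $H\ge1$ and $p\ge0$ such that one of the following holds for all $t$ and all $0<\delta\le1$:

  (i) $S_t$ is a union of at most $H\delta^{-p}$ sets of $\Delta_t$-diameter at most $V\delta$.

  (ii) Only right-hand sides are random, each $A_t$ with $t\ge2$ has at most $\nu$ bases, and $S_t$ is a union of at most $(H/\nu)\delta^{-p}$ sets of $\bar\Delta_t$-diameter at most $V\delta$.

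Put $\gamma=p+d/2$. Since $p$ and $d$ are only upper bounds, they can be increased to meet the requirement $\gamma>1$ below. The algorithm does not use these parameters.

For example, let the states lie in the unit ball of $\mathbb R^p$. Suppose that the functions $\lambda_t(\pi,\sigma;\cdot)$ in (15) are $V$-Lipschitz, and that $E\|\Phi_t(s,\omega)-\Phi_t(s',\omega)\|\le\|s-s'\|$. Then $\Delta_t(s,s')\le VT\|s-s'\|$, so (i) holds with $H=(5T)^p$. The dynamics may be nonlinear.

**Lemma 6.1** Let $f_i(h)=a_i+v_i^\top h$, $i=1,\dots,m$, and let all $v_i$ and $h_i$ lie in the unit ball of $\mathbb R^d$. Let $0<\delta\le1$ and $\delta\le r_i\le R$. Suppose that
$$f_j(h_i)-f_i(h_i)\le-r_i\quad(j<i),\qquad f_j(h_i)-f_i(h_i)\le R\quad(j>i).$$
Then $\sum_ir_i\le4R\,(25/\delta)^{d/2}$.

**Proof:** The points $h_i+v_i$ can be covered by at most $(1+4/\sqrt\delta)^d\le(25/\delta)^{d/2}$ balls of radius $\sqrt\delta$. Consider the indices belonging to one ball, with center $c$. Put
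$$\psi_i=\min_h\{f_i(h)+\tfrac12\|h-c\|^2\}.$$
The minimizer is $c-v_i$, so
$$f_i(h_i)+\tfrac12\|h_i-c\|^2=\psi_i+\tfrac12\|h_i+v_i-c\|^2\le\psi_i+\delta/2.$$
Using $h_i$ as a trial point in the definition of $\psi_j$, we get
$$\psi_j\le\psi_i+\delta/2+f_j(h_i)-f_i(h_i).$$
Thus $\psi_i\ge\psi_j+r_i/2$ for $j<i$, while the last $\psi$ exceeds the first by at most $3R/2$. The first $r_i$ is at most $R$, and the others sum to at most $3R$. ∎

There are $2T-2$ families of stored functions: the pieces and the cuts of each stage $t\ge2$. For one family, use the notation $f^k,\xi^k,r^k$ of Lemma 5.2. Let $Q$ be the function it approximates, namely $Q_t$ or $\bar Q_t$, and put
$$e^k=Q(\xi^k)-\max_{j<k}f^j(\xi^k)\ge0.$$
Call pass $k$ *productive* for this family if $r^k>e^k/(2T)$.

**Lemma 6.2** Assume (C1), (C2), $\gamma>1$ and $K\ge HT$. For each family, the sum of $r^k$ over the productive passes $2\le k\le K+1$ is at most
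$$\Pi=C\,KV(HT/K)^{1/\gamma},$$
where $C$ depends only on $d$ and $p$.

**Proof:** Divide the productive passes into classes. The class $\kappa=V$ contains those with $r^k>V$. For $\kappa=V/2,V/4,\dots$, the class $\kappa$ contains those with $\kappa<r^k\le2\kappa$. We claim that for $k$ in class $\kappa$ and every $j$,
$$r^k\le4T\kappa,\qquad f^j(\xi^k)-f^k(\xi^k)\le4T\kappa.\tag{23}$$
For $\kappa=V$, this holds because $|f^j(\xi^k)|\le\Lambda DT$. For the other classes, validity gives $f^j(\xi^k)-f^k(\xi^k)\le e^k-r^k<2Tr^k$.

Fix a class. Use (C2) with $\delta=\kappa/(4V)$ to group its passes according to a set containing $s^k$. For pieces in case (ii), group them also by the basis in (13). There are at most $H(4V/\kappa)^p$ groups.

Within a group, write each function as a part that depends on $s$ plus a linear function of a vector $h$, as follows.

- For cuts, and for pieces in case (i), take $h=-y$. The first part is the intercept, and the trial vectors $h$ lie in a subspace of dimension at most $d$.
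- For pieces in case (ii), take $h=b_t(s)-y$. The first part is a constant plus $\sum_j\rho_j\alpha_j(s)$, which is 1-Lipschitz for $\bar\Delta_t$. By (13), the differences of the slopes lie in a subspace of dimension at most $\operatorname{rank}B_t\le d$.

In both cases, projecting the slopes and trial vectors onto the subspace leaves the differences $f^j(\xi^k)-f^k(\xi^k)$ unchanged. The slopes have norm at most $\Lambda$, and the trial vectors have norm at most $2D$.

Now freeze the first parts at one state of the group. This changes each difference by at most $\kappa/2$. The new differences are at most $-r^k/2$ for $j<k$, and at most $5T\kappa$ for $j>k$ by (23).

Divide the functions by $V$ and apply Lemma 6.1 with residuals $r^k/(2V)$, $\delta=\kappa/(2V)$ and $R=5T\kappa/V$. The $r^k$ of the group sum to at most $40T\kappa(50V/\kappa)^{d/2}$. Hence those of the class sum to at most $C'HT\kappa(V/\kappa)^\gamma$, where $C'=40\cdot4^p\,50^{d/2}$.

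Choose a class value $\kappa_0$ with $\kappa_0\le V(HT/K)^{1/\gamma}<2\kappa_0$. Residuals at most $\kappa_0$ contribute at most $K\kappa_0$. Since $\gamma>1$, the bounds for the classes $\kappa\ge\kappa_0$ form a geometric series. Its sum is at most a constant times $HT\kappa_0(V/\kappa_0)^\gamma\le2^\gamma K\kappa_0$. ∎

**Theorem 6.3** Assume (B1), (B2), (C1), (C2) and $\gamma=p+d/2>1$. For $K\ge HT$, the regular version satisfies
$$Q_1-E\hat Q_1^{K+1}\le\frac1K\sum_{k=2}^{K+1}E\big[J^k-\hat Q_1^k\big]\le C_{d,p}\,VT\Big(\frac{HT}K\Big)^{1/\gamma}+4\epsilon_K.$$
Here
$$\epsilon_K=\frac1K\sum_{k=2}^{K+1}\sum_{t=1}^TE[2\eta_t^k+\bar\eta_t^k],\qquad\bar\eta_1^k=0,$$
and $\epsilon_K=0$ with exact evaluation.

**Proof:** The first inequality follows from (22) and monotonicity.

Write $e_t^k$ and $\bar e_t^k$ for the quantity $e^k$ of the pieces and of the cuts of stage $t$, with $\bar e_{T+1}^k=0$. Their expectations are finite by (19). From (17) and (16), respectively,
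$$E[\bar e_t^k-\bar r_t^k]\le E[e_t^k+\bar\eta_t^k],\qquad e_t^k-r_t^k\le\bar e_{t+1}^k+2\eta_t^k.\tag{24}$$
Order the families as cuts of stage 2, pieces of stage 2, cuts of stage 3, and so on. For family $i$, let $X_i$, $R_i$ and $N_i$ be the sums over $2\le k\le K+1$ of $Ee^k$, of $Er^k$, and of the expected error term in (24). Put $X_{2T-1}=0$ and $N=\sum_iN_i$. By (24) and Lemma 6.2,
$$X_i\le X_{i+1}+R_i+N_i,\qquad R_i\le\frac{X_i}{2T}+\Pi.$$
Since $(1-\frac1{2T})^{-(2T-2)}\le3$, backward substitution gives $X_i\le3(2T\Pi+N)$ for all $i$. Therefore $\sum_iR_i\le8T\Pi+3N$.

By (18), $\sum_kEg^k\le8T\Pi+4N$. Now use (22) and divide by $K$. ∎

Two special cases are worth recording.

First, suppose the innovations take at most $q$ values and evaluation is simulated with singleton partitions. Lemma 4.4 gives
$$\epsilon_K=O\big(T(VT)^5/K+TK^{-1/4}\sqrt{\log K}\big).$$
For fixed $d$ and $p$, expected accuracy $\varepsilon$ then takes a number of linear programs and simulated transitions polynomial in $T,q,H,V$ and $1/\varepsilon$. The scenario tree may have $q^{T-1}$ leaves.

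Second, under (A1)–(A4) we may take $p=0$ and $H=\min\{q,\nu\}$, where $q=\max_t|\Omega_t|$. For $d\ge3$, CUPPS itself therefore reaches expected accuracy $\varepsilon\le VT$ in
$$O\big(\min\{q,\nu\}\,T\,(VT/\varepsilon)^{d/2}\big)$$
iterations. The bound in [16] has exponent $d+1$ and no factor $H$. It also covers nonconvex problems, but it is stated for cuts that are nearly tight at the trial point, which those of CUPPS need not be.

**Theorem 6.4** For all integers $d\ge1$ and $p\ge0$, there is a three-stage problem satisfying (B1), (B2), (C1) and (C2)(ii) on which every execution of the regular version has
$$Q_1-\hat Q_1^k\ge\tfrac12(2^{d+1}k)^{-1/\gamma}\qquad\text{for all }k\ge1.$$

**Proof:** Let the first stage be trivial, with $c_1=0$ and $B_1=0$. Let $s_2=(\chi,\vartheta)$ be uniform on $[0,1]^d\times[0,1]^p$. The second stage has zero cost, imposes $x_2=\chi$ with bounds 1, and passes on $y_2=(x_2,0)\in\mathbb R^{d+p}$.

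Let $\omega_3=(\omega',\omega'')$ be uniform on $[0,1]^d\times[0,1]^p$, and put
$$b_3=\big(\omega',\ (\operatorname{sign}(\omega_j''-\vartheta_j))_{j\le p}\big).$$
Take $A_3=(I,-I)$, unit costs, and bounds 2. The third-stage cost is $\|h\|_1$, where $h=b_3-y_2$. Condition (C1) holds. So does (C2)(ii), because $\bar\Delta_2\le2\Lambda\|\vartheta-\vartheta'\|_1$.

By (13), every piece of stage 3 has $\|\pi\|_\infty\le1$, and so it equals $\pi^\top h$. The error of a cut of stage 3 at $s_2$, with $y_2=(\chi,0)$, is thus
$$\phi(s_2)=\int(\|h\|_1-\pi_\omega^\top h)\,P_3(d\omega).$$
For two states $s_2,s_2'$, with corresponding vectors $h,h'$, direct integration gives
$$\phi(s_2)+\phi(s_2')\ge\int\big(\|h\|_1+\|h'\|_1-\|h+h'\|_1\big)\,dP_3=\tfrac12\|\chi-\chi'\|^2+2\|\vartheta-\vartheta'\|_1.$$
So the set $\{\phi\le\varepsilon\}$ has width at most $2\sqrt\varepsilon$ in each coordinate of $\chi$, and at most $\varepsilon$ in each coordinate of $\vartheta$. Its probability is at most $2^d\varepsilon^\gamma$.

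Take $\varepsilon=(2^{d+1}k)^{-1/\gamma}$. On a set of states of probability at least $1/2$, all $k$ cuts $\ell_3^0,\dots,\ell_3^{k-1}$ have error greater than $\varepsilon$.

Putting $x=\chi$ in (14) shows that every piece of stage 2 formed before iteration $k$ is at most $F_3^{k-1}((\chi,0),s_2)$ at $(0,s_2)$. Hence $\hat Q_1^k$ is at most the mean of this function over $s_2$. Since $Q_1$ is the mean of $\bar Q_3((\chi,0),s_2)$, we get $Q_1-\hat Q_1^k\ge\varepsilon/2$. ∎

## 7 Conclusions

The convergence theorem of Chen and Powell extends to problems with dependent stages, general supports, random costs and matrices, and infeasible subproblems. Bounded decisions, a moment condition and a simulator suffice, and each iteration still solves one linear program per stage. Under (C1) and (C2), dependence adds the covering exponent $p$ to the exponent of the iteration bound, and Theorem 6.4 shows that this increase really occurs.

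The results have limits. The method needs the maps $\Phi_t$, so observed trajectories alone are not enough. With simulated evaluation the cuts are valid, but the reported first-stage value is only an estimate of the lower bound that they define. We prove convergence of whole policies only under (R), and a rate only under (C1) and (C2). We have not tested the method numerically.
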